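\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\HS}{\mathrm{HS}}
\allowdisplaybreaks

\title{The Shelf Life of Data Shapley:\\ Uncertainty Quantification for Arbitrary Learners on Evolving Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data values are computed on one dataset and used after that dataset has changed. This paper determines how long they remain valid for an arbitrary learner and an arbitrary data distribution. Suppose that $k$ of $n$ records are redrawn, and that value gaps below $\tau$ count as ties. For every weighting of coalition sizes, we find the worst-case probability that two data points exchange ranks, up to a factor polylogarithmic in that probability. A ranking survives about $n\tau$ replacements for Data Shapley, $n\tau^{1/\alpha}$ for Beta$(\alpha,\beta)$ Shapley, and $n/\log^2(1/\tau)$ for Data Banzhaf. For Data Shapley truncated at size $n^\gamma$, with $\gamma<1$ and polynomially small $\tau$, it survives a constant fraction of $n$. These orders are optimal, whereas variance bounds do not certify a single replacement at $\tau=1/n$. We also obtain prediction intervals of small relative width, and show that the jackknife forecasts the conditional law of the next update without any non-degeneracy condition. The main tool extends the Gotsman--Linial sensitivity bound from low-degree polynomials to arbitrary functions.
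\end{abstract}

\section{Introduction}

A data market has to put a value on each record it trades. The most common choice is Data Shapley \cite{gz,jia}, which averages the marginal contribution of a record over coalitions of other records. Beta Shapley \cite{kz} and Data Banzhaf \cite{wj} differ from it only in how they weight coalition sizes. All of these are expensive, so a price list is computed once and then used for a long time.

The dataset does not stand still during that time. Wu, Liu, Li, Jia and Chang \cite{wu} identify two resulting difficulties: every change of the data seems to call for a recomputation, and a provider cannot anticipate how its value will move when other records are redrawn. They propose to study both by writing Data Shapley as a sum of infinite-order U-statistics, and they state a central limit theorem for the sum truncated at size $n^\gamma$.

That approach needs the first-order variance of each U-statistic to be large enough, which cannot be checked for a black-box learner. A bound on the variance of the update needs no such condition. However, the bound is of order $n^{-1/2}$ in standard deviation, while Shapley values average at most $1/n$. This leaves three questions.
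\textit{(1) How many records can be replaced before a valuation must be recomputed? (2) How does the answer depend on the valuation method? (3) Can the change be forecast without structural assumptions on the learner?}

We answer the first two with matching bounds for every weighting of coalition sizes, and we give two answers to the third. The underlying fact is that averaging over coalitions makes the change in a value small \emph{relative to the value itself}. This holds down to a resolution that depends only on the weights.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 turns the problem into one about functions on the Boolean cube. Section 5 contains the main theorem, and Section 6 treats the jackknife. Section 7 discusses a trading example and Section 8 concludes. All proofs are in the appendix.

\section{Related Work and Contribution}

The distributional Shapley value \cite{gkz} averages over the dataset, and \cite{kz,wu} study the fluctuations around that average. Limit theorems for U-statistics of growing order \cite{mh,pcm} compare the first-order variance $\zeta_{1,s}$ with the variance of the kernel $h_s$. The hypothesis in \cite{wu} is $\zeta_{1,s}\ge C>0$. Since $\zeta_{1,s}\le\Var(h_s)/s$, as noted in \cite{pcm}, no bounded utility meets it as $s\to\infty$. We therefore take the question and the representation from \cite{wu}, but not its limit theorems. More recent work treats the asymptotics of smooth utilities \cite{tamine,density}, means and variances under random data access \cite{jp}, and the updating of Shapley values for local models \cite{dyn}.

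The closest guarantees for arbitrary learners are those of Soloff, Barber and Willett \cite{sbw}, who bound the additive change of a bagged statistic. To stabilize a decision or a ranking, \cite{argmax,rank} treat small gaps as ties. With bags of size proportional to $n$, the tolerance must be much larger than $n^{-1/2}$. Those results hold for every fixed dataset. Ours use independent sampling and allow exponentially smaller tolerances.

Our main tool comes from Boolean analysis. Gotsman and Linial \cite{gl} conjectured that the sign of a degree-$D$ polynomial in $b$ variables changes on an $O(D/\sqrt b)$ fraction of the edges of the cube. Kane \cite{kane} proved this up to logarithms for fixed $D$, and a 2026 OpenAI preprint \cite{oai} proved it in full. The weighted filtration, the commutator estimate and the signed-square comparison in Steps 1--3 of Appendix B follow that preprint. We cite it from memory and use nothing from it without proof. A bound in terms of degree is not enough here, because Data Shapley has degree $n$. Steps 4 and 5 remove the restriction on the degree.

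The contributions are as follows.
\begin{itemize}
\item We bound the level crossings of an arbitrary function on the cube (Theorem \ref{cube}).
\item We characterize the worst-case probability of a rank reversal for all weights, sample sizes, update sizes and tolerances (Theorem \ref{main}).
\item We derive prediction intervals (Theorem \ref{interval}) and prove the conditional validity of the jackknife (Theorem \ref{jack}).
\end{itemize}

\section{Preliminaries}

Let $B=(Z_1,\dots,Z_n)$ be i.i.d.\ from a distribution $\mathcal D$ on any measurable space. A utility $V$ is a measurable real function on finite multisets. For a randomized learner, $V$ is the average over its seed. The constants $c,C>0$ are universal unless stated otherwise, and $\log_+=\max(\log,0)$.

\subsection{Data Shapley and related values}

Put $h_s(S;z)=V(S\cup\{z\})-V(S)$ for $|S|=s$. Let $U_s(g)$ be the average of $g(S)$ over the subsets $S\subseteq B$ of size $s$.

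\begin{definition}
Given weights $w_0,\dots,w_n\ge0$, the value of $z$ is $\nu(z;B)=\sum_s w_sU_s(h_s(\cdot\,;z))$.
\end{definition}

A semivalue \cite{dnw} has $w_s=\int\binom ns\theta^s(1-\theta)^{n-s}\mu(d\theta)$ for a probability measure $\mu$ on $[0,1]$. This measure is uniform for Data Shapley and proportional to $\theta^{\beta-1}(1-\theta)^{\alpha-1}d\theta$ for Beta$(\alpha,\beta)$ Shapley. It is the point mass at $1/2$ for Data Banzhaf and at $1$ for leave-one-out. Truncated Shapley, as in \cite{wu}, has $w_s=1/m$ for $s<m$ and $w_s=0$ otherwise.

\subsection{U-statistics and reversals}

\begin{definition}
A statistic $T=\sum_s w_sU_s(g_s)$ is \emph{admissible} if each $g_s$ is symmetric and has variance at most one.
\end{definition}

If $V$ takes values in $[0,1]$, then every value $\nu(z;B)$ is admissible. So is every gap $\nu(z;B)-\nu(z';B)$, whose kernel is $V(S\cup\{z\})-V(S\cup\{z'\})$. For a semivalue, this is also the gap between $z$ and $z'$ in the game on $B\cup\{z,z'\}$. Other variance bounds $\sigma_s^2$ are handled by replacing $w_s$ with $w_s\sigma_s$.

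Let $B'$ be obtained by replacing $k$ records of $B$, chosen independently of the data, with fresh draws. Write $T'=T(B')$ and $b=\lfloor n/k\rfloor$.

\begin{definition}
Let $\xi$ be uniform on $[-\tau,\tau]$ and independent of the data. The \emph{reversal probability} at tolerance $\tau$ is
\[
R(T)=\Pp(\xi\text{ lies between }T\text{ and }T').
\]
Its supremum over all distributions and all admissible $T$ is denoted by $R_{n,k}(w,\tau)$.
\end{definition}

When $T$ is a gap, $\xi$ breaks near-ties at random, and $R(T)$ is the chance that the two points exchange ranks. In particular $\Pp(T\ge\tau,\ T'\le0)\le2R(T)$.

\section{From Infinite-Order U-statistics to the Boolean Cube}

The weights enter the problem through the sequence
\[
A_\ell=\sum_{s=0}^n w_sa_{s,\ell},\qquad a_{s,\ell}=\sqrt{\binom s\ell\Big/\binom n\ell},\qquad 1\le\ell\le n .
\]
It is nonincreasing, and it measures how much interaction among $\ell$ or more records survives the averaging. Write $T^{\ge\ell}$ for the sum of the Hoeffding components of $T$ of order at least $\ell$.

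\begin{lemma}\label{profile}
Every admissible $T$ satisfies $\|T^{\ge\ell}\|_2\le A_\ell$. Conversely, a centered symmetric statistic is admissible if its variance is at most $A_\ell^2$ and it has no component of order above $\ell$.
\end{lemma}

We pass to the cube by a blocking device in the spirit of Peres \cite{peres}. Fix $b$ disjoint blocks of $k$ positions and draw two independent versions of each block. For $x\in\{-1,1\}^b$, let $f(x)$ be the value of $T$ when $x_i$ selects the version of block $i$. Let $x^i$ be $x$ with its $i$th coordinate flipped. For uniform $x$ and $i$, the pair $(f(x),f(x^i))$ has the law of $(T,T')$.

Write $f=\sum_J\hat f(J)\chi_J$, where $\chi_J(x)=\prod_{i\in J}x_i$. The Hoeffding components of order below $\ell$ give a polynomial in $x$ of degree below $\ell$. Lemma \ref{profile} therefore implies
\begin{equation}\label{tail}
\E\sum_{|J|\ge\ell}\hat f(J)^2\le A_\ell^2\qquad(1\le\ell\le b).
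\end{equation}

\begin{theorem}\label{cube}
Let $f:\{-1,1\}^b\to\mathbb R$ be arbitrary, and for integers $\omega\ge1$ put
\[
e_\omega^2=\sum_{|J|\ge\omega}\exp\Big(-\frac{\omega^2}{4|J|}\Big)\hat f(J)^2 .
\]
For every integer $D\ge0$ and every $\eta\in(0,1]$,
\[
\Pp_{x,i,\xi}\big(\xi\text{ lies between }f(x)\text{ and }f(x^i)\big)
\le2\eta+\frac{64}{\sqrt b}\Big(D+\frac{\log(3/\eta)}{\tau}\sum_{\omega>D}e_\omega\Big).
\]
\end{theorem}

\begin{remark}\label{glremark}
If $f$ has degree at most $D$, the sum vanishes. Shifting $f$ and letting $\eta,\tau\to0$ shows that $\mathbf 1\{f\le u\}$ changes on at most a fraction $64D/\sqrt b$ of the edges, for every $u$. This is the Gotsman--Linial bound. More generally, a component of degree $\ell$ and norm $\tau e^L$, with $L\ge1$, costs only about $\sqrt{\ell\min(\ell,L)}$ in place of $\ell$.
\end{remark}

\section{Shelf Life and Statistical Inference of Data Values}

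\subsection{The probability of a reversal}

Define
\begin{equation}\label{K}
K=\max_{1\le\ell\le b}\ \ell\min\Big\{\ell,\log_+\frac{A_\ell}{\tau}\Big\}
+\sum_{\ell=1}^b\min\Big\{1,\frac{A_\ell^2}{\tau^2}\Big\},
\qquad \rho=\min\Big\{1,\sqrt{K/b}\Big\}.
\end{equation}

\begin{theorem}\label{main}
For all $1\le k\le n$, all nonnegative weights $w$ and all $\tau>0$,
\[
c\,\rho\ \le\ R_{n,k}(w,\tau)\ \le\ C\,\rho\log^{3/2}(e/\rho).
\]
\end{theorem}

Thus rankings are asymptotically stable, uniformly over learners and distributions, if and only if $K=o(n/k)$. The upper bound combines \eqref{tail} with Theorem \ref{cube}. The lower bound uses sums of asymptotically Gaussian U-statistics for the second term of $K$, and products of them for the first. The proofs are in Appendices C and D.

\begin{corollary}\label{life}
For each method in Table \ref{tab}, $\rho^2\asymp\min\{1,k/k^*\}$, with constants depending only on $\alpha$ and $\beta$. In the last two rows, $R_{n,k}(w,\tau)\asymp\rho$. For leave-one-out, $\rho=1$ whenever $\tau\le1$.
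\end{corollary}

\begin{table}[ht]
\centering
\caption{The shelf life $k^*$. The worst-case reversal probability vanishes exactly when $k=o(k^*)$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Method & Range & $k^*$\\
\midrule
Data Shapley & $\tau\le1$ & $n\tau$\\
Beta$(\alpha,\beta)$ Shapley, $\alpha>1/2$ & $\tau\le1$ & $n\tau^{1/\alpha}$\\
Data Banzhaf, $n\ge2$ & $\tau\le1/n$ & $n/\log^2(1/\tau)$\\
Truncated Shapley, $4\le m\le n/2$ & $\tau\le1/n$ & $n\big/\min\{m,\ \log(1/\tau)/\log(n/m)\}^2$\\
\bottomrule
\end{tabular}
\end{table}

For comparison, a worst-case variance bound for $T-T'$ certifies only about $n\tau^2$ replacements in the first three rows.

The last row also gives a meaning to the restriction $\gamma<1/2$ in \cite{wu}. Take $m=n^\gamma$. Rankings survive a single update at all tolerances exactly when $\gamma<1/2$. At any polynomially small tolerance, every $\gamma<1$ gives a shelf life of order $n$.

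\begin{remark}\label{extra}
Appendix E proves three complements.
\begin{enumerate}
\item Under deletion stability, $|h_s|\le C/(s+1)$, exact Data Shapley obeys the upper bound with $k^*=n^2\tau$ for $\tau\le1/n$.
\item Removing the $g$ largest coalition sizes from any semivalue gives a shelf life of at least $cg/\log^2(1/\tau)$ for $\tau\le1/2$.
\item The thresholds persist for utilities with values in $[0,1]$. For large $n$, if $k^*\ge1$ and $k\ge Ck^*$, some such utility has reversal probability at least $c$. In the last two rows we take $\tau\le n^{-3}$ for this statement.
\end{enumerate}
\end{remark}

\subsection{Inference procedure}

Theorem \ref{main} applies to $T-u$ for every constant $u$. Letting $u$ range over a geometric grid gives a prediction interval that needs no variance estimate.

\begin{theorem}\label{interval}
Suppose that $V$ takes values in $[0,1]$ and $\sum_sw_s\le1$. For every $\mathcal D$, every $z$ and all $\delta,\tau\in(0,1]$,
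\[
\Pp\Big(|\nu(z;B')-\nu(z;B)|>\delta|\nu(z;B)|+2\tau\Big)\le\frac{C\log(e/\tau)}{\delta}\,\rho\log^{3/2}(e/\rho).
\]
The same bound holds for the gap between two values.
\end{theorem}

For example, take $\tau=n^{-10}$ and use Data Banzhaf or truncated Shapley. With any fixed probability, the new value equals the old one up to a relative error $\sqrt{k/n}\,\mathrm{polylog}(n)$ and an additive error $2n^{-10}$.

\section{Forecasting Algorithm}

The preceding interval is calibrated for the worst learner. We next estimate the actual law of an update.

Records now arrive in i.i.d.\ batches of size $k$. Let $B_t$ consist of the first $t$ batches and put $T_t=\nu(z;B_t)$. The measure $\mu$, or the truncation level $m$, stays fixed as $t$ grows. The target is the conditional distribution function
\[
F_t(v)=\Pp(T_{t+1}-T_t\le v\mid B_t).
\]

\begin{algorithm}[ht]
\caption{Jackknife forecast of a data value}
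\begin{algorithmic}[1]
\REQUIRE Batches $1,\dots,t$, a level $\epsilon$, and the margin $r(v)=\delta|v|+4\tau$.
\STATE For each $j\le t$, compute $T_t-\nu(z;B_t\setminus\text{batch }j)$.
\STATE Let $\hat F_t$ be the empirical distribution function of these $t$ numbers.
\STATE Let $q_-$ and $q_+$ be its $\epsilon/2$ and $1-\epsilon/2$ quantiles.
\ENSURE The interval $T_t+[\,q_--r(q_-),\ q_++r(q_+)\,]$.
\end{algorithmic}
\end{algorithm}

Let $d_t$ be the least $d\ge0$ such that
\[
F_t(v-r(v))-d\le\hat F_t(v)\le F_t(v+r(v))+d\qquad\text{for all }v.
\]
Given $B_t$, the output covers $T_{t+1}$ with probability at least $1-\epsilon-2d_t$. The open interval obtained by applying the margins inward covers it with probability at most $1-\epsilon+2d_t$. So $d_t$ controls both validity and tightness.

\begin{theorem}\label{jack}
Let $V$ take values in $[0,1]$, let $n=bk$ with $b\ge4$, and let $\delta\in(0,1/2]$. For every $\mathcal D$ and $z$, and for $\tau$ as in Table \ref{tab},
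\[
\frac1b\sum_{t=b}^{2b-1}\E d_t^2\le\frac{C\log(e/\tau)}{\delta}\times
\begin{cases}
k\log^{3/2}(n)/\sqrt{k^*}&\text{for the three semivalues in Table \ref{tab}},\\[2pt]
m\sqrt{k/n}&\text{for truncated Shapley}.
\end{cases}
\]
Here $C$ may depend on $\alpha$ and $\beta$. For deletion-stable utilities and $\tau\le1/n$, Data Shapley obeys the first bound with $k^*=n^2\tau$.
\end{theorem}

In particular, the forecast for truncated Shapley is asymptotically calibrated at most times when $km^2\le n/\mathrm{polylog}(n)$, with $\delta=1/\log n$ and $\tau=n^{-10}$. The update need not be Gaussian, and the U-statistics may be degenerate.

\section{Case Study}

Consider a seller who ranks a catalogue against $n$ reference records and disregards gaps below $\tau=n^{-2}$. After $k$ reference records are redrawn, the expected fraction of all pairs that had a larger gap and lost their order is at most $2R_{n,k}(w,\tau)$. This does not depend on the size of the catalogue.

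With exact Data Shapley, one replacement can be enough to reverse a pair with constant probability. The list lasts for order $n^{1/2}$ replacements under Beta$(4,1)$ Shapley, $n^{7/8}$ under Beta$(16,1)$ Shapley, and $n/\log^2n$ under Data Banzhaf. Under truncation at $n^\gamma$ it lasts for order $n$.

The same reasoning applies to bagging, which is the case of one nonzero weight at a size $s\le n/2$. For any binary base classifier and $\tau\le1/n$, the tie-broken majority vote changes with probability $O(\sqrt{k/n}\,\log(1/\tau))$.

\section{Conclusion}

The sequence $A_\ell$ determines how long a data valuation lasts in the worst case, and the same analysis yields forecasts of future values. Our results concern exact values and updates drawn from the same distribution. Monte Carlo error must be added separately. The intervals predict future values and are not confidence intervals for the distributional Shapley value. We do not know whether the logarithm in Theorem \ref{main} can be removed for all weights.

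\section*{Appendix}

\subsection*{Appendix A\quad Proof of Lemma \ref{profile}}

Write the Hoeffding decomposition of $g_s$ as
\[
g_s-\E g_s=\sum_{j=1}^s\binom sj^{-1/2}\sum_{J\subseteq[s],\,|J|=j}\gamma_{s,j}(Z_J),
\]
with symmetric, completely degenerate kernels $\gamma_{s,j}$. Then $\Var(g_s)=\sum_j\|\gamma_{s,j}\|_2^2$. A given $j$-set lies in a fraction $\binom sj/\binom nj$ of the $s$-subsets of $[n]$. Hence
\begin{equation}\label{hoeff}
U_s(g_s)-\E g_s=\sum_{j=1}^s a_{s,j}\binom nj^{-1/2}\sum_{J\subseteq[n],\,|J|=j}\gamma_{s,j}(Z_J).
\end{equation}
Since $a_{s,j}$ is nonincreasing in $j$, orthogonality gives $\|U_s(g_s)^{\ge\ell}\|_2\le a_{s,\ell}$. The first claim follows from the triangle inequality.

For the converse we may assume $A_\ell>0$. Write $T=\sum_{j=1}^\ell\binom nj^{-1/2}\sum_{|J|=j}\gamma_j(Z_J)$. Take centered kernels $g_s$ with $\gamma_{s,j}=\gamma_j/A_j$ for $j\le\min(s,\ell)$ and no other components. By \eqref{hoeff} they represent $T$, and $\Var(g_s)\le\Var(T)/A_\ell^2\le1$. \qed

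\subsection*{Appendix B\quad Proof of Theorem \ref{cube}}

We may assume $D\le\sqrt b$. Put $N=2^b$ and $\chi=\chi_{[b]}$. We work in $\mathbb C^N$ and identify a function with its diagonal multiplication matrix. The trace norm is $\|\cdot\|_*$. Sums over $x\sim y$ run over the $Nb$ ordered pairs of neighbors.

Fix $\xi$ for now, and set
\[
q=f-\xi+\mathrm i\eta\tau,\qquad v=|q|,\qquad \psi=q/v,\qquad H=\chi\psi .
\]
The matrix $H$ is unitary. Let $P_j$ be the orthogonal projection onto $\{\sqrt v\,p:\deg p\le j\}$, with $P_{-1}=0$. Put
\[
\Pi_j=P_j-P_{j-1},\qquad M=\sum_{j=0}^b(j-b/2)\Pi_j .
\]
The matrix $M$ is real and symmetric. Since $\Pi_j$ has rank $\binom bj$, we have $\|M\|_\HS^2=Nb/4$.

\medskip\noindent\textbf{Step 1: the entries of $M$.}
Multiplication by $x_i$ is a self-adjoint unitary $\mathsf X_i$, and it raises degrees by at most one. So $\Pi_r\mathsf X_i\Pi_s=0$ when $|r-s|>1$. With $W=\exp(\mathrm i\pi M/2)$, comparison of blocks gives
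\[
M\mathsf X_i-\mathsf X_iM=\frac1{2\mathrm i}\big(W\mathsf X_iW^*-W^*\mathsf X_iW\big).
\]
This commutator therefore has operator norm at most one. Its $(x,y)$ entry is $M_{xy}(y_i-x_i)$, so
\[
\sum_{y:\,y_i\ne x_i}M_{xy}^2\le\tfrac14\qquad\text{for all }x\text{ and }i .
\]
Let $m_j$ be the sum of $M_{xy}^2$ over pairs at Hamming distance $j$. Summing the last display gives $\sum_jjm_j\le Nb/4=\sum_jm_j$. Thus $\sum_{j\ge2}m_j\le m_0$, and
\begin{equation}\label{defect}
\sum_{x\sim y}\big(\tfrac14-M_{xy}^2\big)=\frac{Nb}4-m_1\le2m_0 .
\end{equation}
Every term on the left is nonnegative.

\medskip\noindent\textbf{Step 2: reduction to an anticommutator.}
Let $Q=\|MH+HM\|_\HS^2$. Since $\chi$ changes sign along every edge,
\[
Q=\sum_{x,y}M_{xy}^2|H(x)+H(y)|^2\ge4m_0+\sum_{x\sim y}M_{xy}^2|\psi(x)-\psi(y)|^2 .
\]
By \eqref{defect} and $|\psi(x)-\psi(y)|^2\le4$,
\[
\sum_{x\sim y}|\psi(x)-\psi(y)|^2\le4\sum_{x\sim y}M_{xy}^2|\psi(x)-\psi(y)|^2+32m_0\le8Q .
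\]
If $\xi$ lies between $f(x)$ and $f(y)$, at distance at least $\eta\tau$ from both, then $|\psi(x)-\psi(y)|^2\ge2$. The probability that $\xi$ is within $\eta\tau$ of a given number is at most $\eta$. So the probability in the theorem is at most
\begin{equation}\label{red}
2\eta+\frac{4\,\E_\xi Q}{Nb}.
\end{equation}

\medskip\noindent\textbf{Step 3: a coupling of binomials.}
Define a pair of integers $(X,Y)$ by $\Pp(X=r,\ Y=b-s)=\|\Pi_rH\Pi_s\|_\HS^2/N$. Both have law $\mathrm{Bin}(b,1/2)$, because $H$ is unitary. Moreover $Q/N=\E(X-Y)^2$.

Let $\varphi(t)=(t-b/2)|t-b/2|$. We have $(r-s)^2\le2|\varphi(r)-\varphi(s)|$ and $\E\varphi(X)=\E\varphi(Y)$. Hence $Q/N\le4\E(\varphi(Y)-\varphi(X))_+$. Also
\[
\E[\varphi(Y)-\varphi(Y-D)]\le2D\,\E|Y-b/2|+D^2\le2D\sqrt b .
\]
Expanding $(\varphi(Y-D)-\varphi(X))_+$ as a sum of increments of $\varphi$ gives
\begin{equation}\label{couple}
\frac QN\le8D\sqrt b+4\sum_{j=0}^{b-D-1}\big(2|j-b/2|+1\big)\frac{\|P_jHP_{b-j-D-1}\|_\HS^2}{N},
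\end{equation}
since the last fraction equals $\Pp(X\le j,\ Y\ge j+D+1)$.

\medskip\noindent\textbf{Step 4: averaging over the threshold.}
Fix $j$ and put $l=b-j-D-1$. Let $E_j$ be the isometry with columns $\chi_I/\sqrt N$, $|I|\le j$, and let $G_j=E_j^*vE_j$. The columns of $\sqrt vE_jG_j^{-1/2}$ form an orthonormal basis of the range of $P_j$. So $P_jHP_l$ has the same nonzero singular values as
\[
G_j^{-1/2}\Gamma_jG_l^{-1/2},\qquad\text{where }\Gamma_j=E_j^*\chi qE_l .
\]
Index the columns of $\Gamma_j$ by complementary sets. Its entries are then $\hat f(I\triangle I')$, for $|I|\le j$ and $|I'|\ge j+D+1$. The constant term of $q$ does not occur, so $\Gamma_j$ does not depend on $\xi$.

Conjugating $P_j\preceq\mathrm{Id}$ by $v^{-1/2}E_j$ gives $G_j^{-1}\preceq E_j^*v^{-1}E_j$. For every $x$,
\[
\E_\xi\frac1{v(x)}\le\frac1{2\tau}\int_{-\tau}^\tau\frac{du}{\sqrt{u^2+\eta^2\tau^2}}\le\frac{\log(3/\eta)}\tau .
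\]
Thus $\E_\xi\|G_j^{-1/2}a\|^2\le\log(3/\eta)/\tau$ for every fixed unit vector $a$, and likewise for $G_l$.

Let $\Gamma_j=\sum_r\sigma_ra_rc_r^*$ be a singular value decomposition. Since $P_jHP_l$ is a contraction,
\[
\|P_jHP_l\|_\HS^2\le\|P_jHP_l\|_*\le\sum_r\sigma_r\|G_j^{-1/2}a_r\|\,\|G_l^{-1/2}c_r\| .
\]
By Cauchy--Schwarz,
\begin{equation}\label{trace}
\E_\xi\|P_jHP_l\|_\HS^2\le\frac{\log(3/\eta)}\tau\|\Gamma_j\|_* .
\end{equation}

\medskip\noindent\textbf{Step 5: the trace norms.}
Let $I$ be a uniform subset of $[b]$, put $p_r=\Pp(|I|=r)$, and define
\[
\pi(r,\om{})=\sum_J\hat f(J)^2\,\Pp\big(|I|=r,\ |I\triangle J|-|I|\ge\om{}\big),
\]
where, here and below, the second argument is a positive integer $\omega$. The rows of $\Gamma_j$ with $|I|=r$ form a matrix of rank at most $Np_r$. Its squared Hilbert--Schmidt norm is $N\pi(r,\omega)$ with $\omega=j+D+1-r$. Hence
\[
\|\Gamma_j\|_*\le N\sum_{r\le j}\sqrt{p_r\,\pi(r,j+D+1-r)} .
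\]
In each term $\omega>D$ and $2|j-b/2|+1\le2|r-b/2|+2\omega$. Cauchy--Schwarz in $r$ gives
\[
\sum_j\big(2|j-b/2|+1\big)\frac{\|\Gamma_j\|_*}N\le\sum_{\omega>D}(\sqrt b+2\omega)\Big(\sum_r\pi(r,\omega)\Big)^{1/2}.
\]
The variable $|I\triangle J|-|I|$ is a sum of $|J|$ independent signs. By Hoeffding's inequality,
\[
\sum_r\pi(r,\omega)\le\sum_{|J|\ge\omega}e^{-\omega^2/(2|J|)}\hat f(J)^2\le e^{-\omega^2/(4b)}e_\omega^2 .
\]
Finally, $(\sqrt b+2\omega)e^{-\omega^2/(8b)}\le4\sqrt b$. Together with \eqref{couple} and \eqref{trace}, this yields
\[
\frac{\E_\xi Q}N\le8D\sqrt b+16\sqrt b\,\frac{\log(3/\eta)}\tau\sum_{\omega>D}e_\omega .
\]
Substituting into \eqref{red} completes the proof. \qed

\subsection*{Appendix C\quad Proof of the upper bound in Theorem \ref{main}}

We prove the bound for every random function $f$ on the cube that satisfies \eqref{tail} with a nonincreasing sequence $A_\ell$. If $\rho=0$ then $f$ is constant, and if $\rho=1$ the bound is trivial. So assume $0<\rho<1$.

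Let $\ell_0$ be the number of $\ell\le b$ with $A_\ell\ge\tau$, so that $\ell_0\le K$. We apply Theorem \ref{cube} with $D=\lfloor6\sqrt K\rfloor$ and $\eta=\rho$. Write $\E e_\omega^2=u_\omega^2+v_\omega^2$, where $u_\omega^2$ collects the degrees up to $\ell_0$ and $v_\omega^2$ collects the rest. Then $\E e_\omega\le u_\omega+v_\omega$.

\medskip\noindent\textbf{Low degrees.}
We may assume $\ell_0\ge1$, and so $K\ge1$. If $D<\omega\le\ell\le\ell_0$, then $\ell^2>K$, and \eqref{K} forces $A_\ell\le\tau e^{K/\ell}$.

Group these degrees into the intervals $(2^{-j-1}K,\,2^{-j}K]$, $j\ge0$. By \eqref{tail}, the expected Fourier mass of group $j$ is at most $\tau^2\exp(4\cdot2^j)$. Since $\omega^2>36K$,
\[
u_\omega^2\le\tau^2\sum_{j\ge0}\exp\Big(2^j\Big(4-\frac{\omega^2}{4K}\Big)\Big)\le2\tau^2e^{-\omega^2/(8K)} .
\]
Hence $\sum_{\omega>D}u_\omega\le C\tau\sqrt K$.

\medskip\noindent\textbf{High degrees.}
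We have $\sum_{\omega\ge1}\omega e^{-\omega^2/(8\ell)}\le C\ell$. Therefore
\[
\sum_\omega\omega e^{\omega^2/(8b)}v_\omega^2\le C\,\E\sum_{|J|>\ell_0}|J|\hat f(J)^2\le C\sum_{\ell=1}^b\min\{A_\ell^2,\tau^2\}\le C\tau^2K .
\]
Since $D+1>6\rho\sqrt b$, we also have $\sum_{\omega>D}\omega^{-1}e^{-\omega^2/(8b)}\le C\log(e/\rho)$. Cauchy--Schwarz gives $\sum_{\omega>D}v_\omega\le C\tau\sqrt{K\log(e/\rho)}$.

Taking expectations in Theorem \ref{cube} now gives the bound $C\rho\log^{3/2}(e/\rho)$. \qed

\subsection*{Appendix D\quad Proof of the lower bound in Theorem \ref{main}}

Let each record be a vector of $p$ independent signs. For $d\le b$, put
\[
G_d=p^{-1/2}\binom nd^{-1/2}\sum_{r=1}^p\ \sum_{J\subseteq[n],\,|J|=d}\ \prod_{i\in J}Z_{ir}.
\]
This statistic has variance one and a single Hoeffding component, of order $d$. Let $p\to\infty$ with $n$ and $k$ fixed. By the multivariate central limit theorem, the pairs $(G_d,G_d')$ converge jointly to independent Gaussian pairs with standard marginals. Their correlations $r_d=\binom{n-k}d/\binom nd$ satisfy
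\begin{equation}\label{corr}
\frac d{4b}\le1-e^{-dk/n}\le1-r_d\le\frac db .
\end{equation}
The reversal probability is the expectation of a bounded continuous function of $(T,T')$, so we may compute it in this limit. Any kernels $g_s$ arise from a gap: adjoin two null points $z,z'$, set $V(S\cup\{z\})=g_{|S|}(S)$, and let $V$ vanish elsewhere.

We use one elementary fact. If $T,T'$ are centered and jointly Gaussian, with equal variances at most $\tau^2$, then
\begin{equation}\label{gauss}
R(T)\ge c\,\|T-T'\|_2/\tau .
\end{equation}
Indeed, their midpoint is independent of $T-T'$ and lies in $[-\tau/2,\tau/2]$ with probability at least $1/3$. In that case the segment between them meets $[-\tau,\tau]$ in length at least $\min\{|T-T'|,\tau\}$.

With $\ell_0$ as in Appendix C, the quantity $K$ is the sum of three parts: $\ell_0$, the sum $\sum_{\ell=\ell_0+1}^bA_\ell^2/\tau^2$, and the maximum in \eqref{K}. We give one example for each.

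\medskip\noindent\textbf{First example.}
If $\ell_0\ge1$, then $T=\tau G_{\ell_0}$ is admissible by Lemma \ref{profile}. By \eqref{corr} and \eqref{gauss}, $R(T)\ge c\sqrt{\ell_0/b}$.

\medskip\noindent\textbf{Second example.}
Suppose $d_0=\ell_0+1\le b$, and let $d$ range over the numbers $2^jd_0\le b$, $j\ge0$. For each $s$, let $d(s)$ be the largest such $d$ with $a_{s,d}\ge1/2$, or $d_0$ if there is none. We claim that, for $d=d(s)$,
\begin{equation}\label{decay}
a_{s,\ell}\le4a_{s,d}\,2^{-\ell/(2d)}\qquad(d_0\le\ell\le b).
\end{equation}
If $\ell\le2d$, this follows from $a_{s,\ell}\le2a_{s,d}$, which holds because $d=d_0$ or $a_{s,d}\ge1/2$. If $\ell>2d$, it follows from $a_{s,2d}<1/2$ and the inequality $a_{s,j+j'}\le a_{s,j}a_{s,j'}$.

Take $g_s$ to be the statistic $G_{d(s)}$ formed from $s$ records, or zero if $s<d(s)$. By \eqref{hoeff},
\[
T=\sum_dc_dG_d,\qquad c_d=\sum_{s:\,d(s)=d}w_sa_{s,d},\qquad\sum_dc_d\le A_{d_0}<\tau .
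\]
By \eqref{decay},
\[
\sum_{\ell=d_0}^bA_\ell^2\le C\sum_{d,d'}c_dc_{d'}\min(d,d')\le C\sum_dd\,c_d^2 .
\]
The last step holds because $\min(d,d')/\sqrt{dd'}$ has bounded row sums along a geometric sequence. Now \eqref{corr} and \eqref{gauss} give $R(T)^2\ge c\sum_{\ell=d_0}^bA_\ell^2/(b\tau^2)$.

\medskip\noindent\textbf{Third example.}
Fix $\ell\le\ell_0$ and put $\lambda=\min\{\ell,\log(A_\ell/\tau)\}$. We need $R(T)\ge c\min\{1,\sqrt{\ell\lambda/b}\}$. The first example suffices if $\lambda<13$ or $\ell>10^{-4}b$. Otherwise set
\[
L=\Big\lfloor\min\Big\{\frac\lambda{13},\frac{10^{-4}b}\ell\Big\}\Big\rfloor,\qquad
d=\lfloor\ell/L\rfloor,\qquad\vartheta=\sqrt{1-r_d},\qquad\eta=\frac1{100L}.
\]
By \eqref{corr}, $\vartheta\le\eta$ and $L\vartheta\ge c\min\{1,\sqrt{\ell\lambda/b}\}$.

Let $Y_1,\dots,Y_L$ be independent copies of $G_d$, built from separate coordinates of the records. By Lemma \ref{profile}, $T=A_\ell\prod_jY_j$ is admissible.

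Call $j$ \emph{quiet} if $Y_j$ and $Y_j'$ have the same sign and both exceed $2\eta$ in absolute value. This fails with probability at most $4\eta+\arccos(r_d)/\pi\le5\eta$. Also $\E\log_+(1/|Y_j|)\le\sqrt{2/\pi}<0.8$. Let $\mathcal E_j$ be the event that every $i\ne j$ is quiet and that
\[
\prod_{i\ne j}|Y_i|\ge e^{-8L},\qquad\prod_{i\ne j}|Y_i'|\ge e^{-8L}.
\]
A union bound and Markov's inequality give $\Pp(\mathcal E_j)\ge1/2$.

Condition on $\xi$ and on the pairs with $i\ne j$, and suppose that $\mathcal E_j$ holds. Then $T=\kappa Y_j$ and $T'=\kappa'Y_j'$, where $\kappa,\kappa'$ have the same sign and absolute values at least $\tau e^{5L}\ge\tau/\eta$. The numbers $u=\xi/\kappa$ and $u'=\xi/\kappa'$ lie in $[-\eta,\eta]$. A reversal occurs whenever $Y_j-u$ and $Y_j'-u'$ have opposite signs. So it occurs on
\[
\{u<Y_j<u+\vartheta,\ Y_j'<u\}\ \text{ if }u\le u',
\qquad
\{u-\vartheta<Y_j<u,\ Y_j'>u\}\ \text{ if }u>u'.
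\]
Given such a value of $Y_j$, the variable $Y_j'$ has standard deviation at least $\vartheta$ and mean within $2\vartheta$ of $u$. The displayed event therefore has probability at least $c\vartheta$.

On this event $j$ is the only index that is not quiet, so the events obtained for different $j$ are disjoint. Hence $R(T)\ge cL\vartheta$. The best of the three examples gives $R_{n,k}(w,\tau)\ge c\rho$. \qed

\subsection*{Appendix E\quad Proof of Corollary \ref{life} and Remark \ref{extra}}

\textbf{Semivalues.}
If $s\sim\mathrm{Bin}(n,\theta)$, then $\E a_{s,\ell}^2=\theta^\ell$. Since $a_{s,\ell}\le1$, Jensen's inequality gives
\begin{equation}\label{moments}
\int\theta^\ell\,d\mu\le A_\ell\le\int\theta^{\ell/2}\,d\mu .
\end{equation}
For Beta Shapley this means $A_\ell\asymp\ell^{-\alpha}$, and Data Shapley is the case $\alpha=\beta=1$. The sum in \eqref{K} has order $\min\{b,\tau^{-1/\alpha}\}$, and the maximum is $O(\tau^{-1/\alpha})$.

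For Data Banzhaf, $2^{-\ell}\le A_\ell\le2^{-\ell/2}$. Thus $K\le C\log^2(1/\tau)$, and taking $\ell=\min\{b,\lceil c\log(1/\tau)\rceil\}$ gives the matching bound on $\rho$. For leave-one-out, $A_\ell=1$ and $K\ge b$.

\medskip\noindent\textbf{Truncation.}
Put $r=\log(1/\tau)/\log(n/m)\ge1$. We have $A_\ell\le(m/n)^{\ell/2}$, and $A_\ell=0$ for $\ell\ge m$. So $K\le C\min(m,r)^2$.

For $\ell\le m/4$, the sizes $s\ge m/2$ give $A_\ell\ge\frac13(m/4n)^{\ell/2}\ge\frac13(m/n)^{3\ell/2}$. Take $\ell=\lfloor\min(m,r)/4\rfloor$. Then $A_\ell\ge\sqrt\tau/3$, and $K\ge c\min(m,r)^2$ once $\min(m,r)$ exceeds a constant. Otherwise $A_1\ge c/\sqrt n$ gives $K\ge c$.

To remove the logarithm, note that $\E e_\omega\le A_\omega$. Apply Theorem \ref{cube} with $D=\lceil4r\rceil$ and $\eta=\tau$, or with $D=m$ and $\eta\to0$. The same argument, with $D=\lceil4\log_2(1/\tau)\rceil$, applies whenever $A_\ell\le2^{-\ell/2}$. This covers Data Banzhaf and bagging.

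\medskip\noindent\textbf{Items 1 and 2 of the remark.}
Under deletion stability the effective weights are $O(1/(n(s+1)))$. So
\[
A_\ell\le\frac Cn\sum_{s=1}^n\frac{(s/n)^{\ell/2}}s\le\frac C{n\ell},\qquad K\le\frac C{n\tau}.
\]
If the $g$ largest sizes are removed, then $A_\ell\le e^{-\ell g/(2n)}$ and $K\le C(n/g)\log^2(1/\tau)$.

\medskip\noindent\textbf{Item 3.}
Take an example at tolerance $\tau_1$ with centered kernels, using sizes of total weight $W$. Clipping the kernels to $[-h,h]$ moves $T$ by at most $W/h$ in $L^1$. This changes $R(T)$ by at most $W/(h\tau_1)$. After division by $h$, the kernels are gaps of a $[0,1]$-valued utility, and the tolerance becomes $\tau=\tau_1/h$.

In the last two rows of the table, take $h=\tau_1^{-2}$. The loss is at most $\tau_1\le1/n$, and $k^*$ changes by a constant factor.

In the first two rows, suppose $n^{-\alpha}\le\tau_1\le2^{-\alpha}$, and use only the sizes $s\ge n-g$, where $g=\lfloor n\tau_1^{1/\alpha}\rfloor$. There $w_s\asymp(n-s+1)^{\alpha-1}/n^\alpha$, so $W\asymp\tau_1$. If $k\ge4g$, then $a_{s,\ell}^2\ge1-2\ell g/n\ge1/2$ for these $s$ and all $\ell\le b$. Theorem \ref{main} gives an example with $R(T)\ge c$, and a large constant $h$ preserves this. The conditions on $\tau_1$ and $k$ follow from $k^*\ge1$ and $Ck^*\le k\le n$. \qed

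\subsection*{Appendix F\quad Proofs of Theorems \ref{interval} and \ref{jack}}

Define $u_0=0$ and $u_{j+1}=(1+\delta)u_j+\tau$. Let $\mathcal G$ consist of the points $\pm u_j$ in $[-6,6]$, so that $|\mathcal G|\le C\delta^{-1}\log(e/\tau)$. Every real $v$ has a point $\pm u_j$ within distance $\tau+\delta|v|$ on each side.

\medskip\noindent\textbf{Theorem \ref{interval}.}
Let $T$ be the value or the gap, so $|T|,|T'|\le1$. Suppose that $|T'-T|>\delta|T|+2\tau$. Then the segment between $T$ and $T'$ contains $[u,u+\tau]$ or $[u-\tau,u]$ for some $u\in\mathcal G$. For a given $u$, this has probability at most $2R(T-u)$. Subtracting a constant does not affect \eqref{tail}, so Appendix C and a union bound finish the proof. \qed

\medskip\noindent\textbf{Theorem \ref{jack}: reduction to stability.}
For $u\in\mathcal G$, let $\psi_u(v)=\Pp(u+\xi\ge v)$ and put $\Delta_t(u)=\int\psi_u\,d(\hat F_t-F_t)$. Both distributions are supported in $[-2,2]$.

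For $v$ in this interval, let $u$ be the first grid point at or above $v+\tau$. Then $\psi_u$ lies between the indicators of $(-\infty,v]$ and $(-\infty,v+r(v)]$. Arguing likewise below $v$, we get
\begin{equation}\label{grid}
d_t^2\le\sum_{u\in\mathcal G}\Delta_t(u)^2 .
\end{equation}

Fix $u$. For a dataset $S$ and a batch $J$, put $\phi(S;J)=\psi_u(\nu(z;S\cup J)-\nu(z;S))$. With $J$ a fresh batch, let
\[
\beta_t=\E|\phi(B_t;J)-\phi(B_{t-1};J)| .
\]
The classical argument of \cite{rw} gives
\begin{equation}\label{rweq}
\E\Delta_t(u)^2\le2/t+4\beta_{t-1}+2\beta_t .
\end{equation}
To see this, let $J_j$ be batch $j$. Let $\varepsilon_j$ be $\phi(B_t\setminus J_j;J_j)$ minus its conditional mean given the other batches. Then $\Delta_t(u)-t^{-1}\sum_j\varepsilon_j$ is bounded by one and has mean absolute value at most $\beta_t$. Let $\varepsilon_1'$ be the version of $\varepsilon_1$ computed without batch 2. Then $\E\varepsilon_1\varepsilon_2=\E(\varepsilon_1-\varepsilon_1')\varepsilon_2\le2\beta_{t-1}$, and \eqref{rweq} follows.

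\medskip\noindent\textbf{Averaging over time.}
Let a \emph{unit} be either a record or a batch, and let $S_j$ consist of $j$ independent units. Put $\gamma_j=\E|\phi(S_{j+1};J)-\phi(S_j;J)|$.

Draw a pool of $p$ units. For $x\in\{-1,1\}^p$, let $S(x)$ contain the units with $x_i=1$, and set
\[
f(x)=\nu(z;S(x)\cup J)-\nu(z;S(x))-u .
\]
Let $\Theta_p$ be the probability that $\xi$ lies between $f(x)$ and $f(x^i)$. Then
\[
\Theta_p=\sum_j\Pp\big(\mathrm{Bin}(p-1,\tfrac12)=j\big)\gamma_j .
\]
Fix an integer $a$ and let $j<2a$. The sum of $\Pp(\mathrm{Bin}(p-1,\frac12)=j)$ over $j<p\le8a$ is twice the probability that a fair coin shows $j+1$ heads by toss $8a$. By Markov's inequality this sum is at least one. Hence
\begin{equation}\label{time}
\sum_{a/2\le j<2a}\gamma_j\le\sum_{a/2<p\le8a}\Theta_p .
\end{equation}

\medskip\noindent\textbf{Semivalues.}
Take records as units and $a=n$. Write $S_\theta$ for the subset of $S$ that keeps each record independently with probability $\theta$. Given the pool and $J$,
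\[
f(x)+u=\int\E\big[g_\theta(S(x)_\theta)\mid x\big]\,\mu(d\theta),\qquad
g_\theta(S)=\E\,h(S\cup J_\theta;z)-h(S;z),
\]
where $h$ denotes the marginal contribution and $|g_\theta|\le2$.

For uniform $x$, the membership indicators of $S(x)_\theta$ are independent Bernoulli$(\theta/2)$ variables. Given $x$, the $i$th standardized indicator has mean $\sqrt{\theta/(2-\theta)}\,x_i$. Expand $g_\theta$ in products of these standardized indicators. It follows that the part of $f$ of degree at least $\ell$ has norm at most
\[
\int\theta^{\ell/2}\|g_\theta\|_2\,\mu(d\theta)\le2\int\theta^{\ell/2}\,d\mu .
\]
This is twice the upper bound in \eqref{moments}. Appendices C and E give $\Theta_p\le C\log^{3/2}(n)/\sqrt{k^*}$ for $n/2<p\le8n$.

Under deletion stability, $\|g_\theta\|_2\le C/(n\theta)$, because $\E(1+X)^{-2}\le2/(\E X)^2$ for binomial $X$. For Data Shapley the norm above is then $O(1/(n\ell))$, which gives the same bound with $k^*=n^2\tau$.

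By the triangle inequality, $\beta_t\le\sum_{(t-1)k\le j<tk}\gamma_j$. So \eqref{time} yields
\[
\frac1b\sum_{t=b-1}^{2b-1}\beta_t\le\frac{Ck\log^{3/2}n}{\sqrt{k^*}} .
\]

\medskip\noindent\textbf{Truncated Shapley.}
We may assume $m\le n/2$. Take batches as units and $a=b$, so that $\beta_t=\gamma_{t-1}$. The value is a U-statistic of order $m$. That is, $\nu(z;S)=\Sigma(S)/\binom{|S|}m$, where $\Sigma(S)$ sums a fixed kernel over the $m$-subsets of $S$.

Fix $\xi$ and clear the two denominators. On $\{|S(x)|\ge m\}$, the event $\{f(x)\le\xi\}$ becomes the event that a polynomial of degree at most $2m$ in $x$ is nonpositive. Only vertices with $|S(x)|\ge n/2$ contribute to the left side of \eqref{time}. So \eqref{time} remains true when $\Theta_p$ is replaced by the expected fraction of edges on which this polynomial event changes. By Remark \ref{glremark}, that fraction is at most $128m/\sqrt p$. Therefore
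\[
\frac1b\sum_{t=b-1}^{2b-1}\beta_t\le\frac{Cm}{\sqrt b}.
\]

In both cases the bound absorbs the term $2/t$ in \eqref{rweq}. Summing over $\mathcal G$ in \eqref{grid} completes the proof. \qed

\end{document}
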